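# Collapse up to a Sign: Must Within-Class Variability Vanish in Every Layer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first property of deep neural collapse (DNC1) says that samples of one class share their features. In the deep unconstrained features model, Súkeník, Lampert and Mondelli proved it for the last layer, proved an approximate version in all layers for smoothed ReLUs, and asked whether it holds exactly in all layers. We show that, at every global minimizer and for all depths, widths and labels, the unconstrained features of a class agree *up to sign*. For smoothed ReLUs the sign disappears and DNC1 is exact. Our main result is that for the ReLU itself the sign cannot be removed in general. At every depth $L\ge3$ we construct widths and an open set of labels, arbitrarily close to one-hot, for which global minimizers violate DNC1 in every layer except the last, on all but an arbitrarily small fraction of the classes. For exactly one-hot labels, only the sign remains open.

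## 1 Introduction

Must an optimally trained network give the same representation to all samples with the same label? This is the first and most robust of the neural collapse properties observed by Papyan, Han and Donoho [2]. In the unconstrained features model [3] it follows from convexity, whatever vectors encode the classes [7]. With several non-linear layers the features solve a non-convex problem, and two samples of one class could choose different optima.

Súkeník, Lampert and Mondelli [1] showed that, in the deep unconstrained features model (DUFM), orthogonal class means are generally suboptimal. Within-class collapse appeared to survive. They proved that it holds in the last layer [1, Theorem 6]. When the ReLU is smoothed on an interval of length $\epsilon$, they proved that it holds in all layers up to an error $O(\epsilon)$ [1, Theorem 8]. Neither theorem restricts the widths. Exact collapse in all layers was left as an open question.

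We determine how far these two theorems extend when the label vectors are arbitrary. On the positive side, each class occupies at most two points $\pm x$ in the first layer, and the $O(\epsilon)$ error for smoothed activations is in fact zero.

On the negative side, *the last layer is the only layer in which collapse can be guaranteed* once $L\ge3$. An arbitrarily mild, non-uniform smoothing of one-hot labels can force every optimal network to merge $x$ and $-x$, and to do so only at its last ReLU. The failure persists under small perturbations of the labels, although every smoothing of the activation removes it.

Our example uses layers narrower than the number of classes. It does not decide whether the sign can occur for exactly one-hot labels. It does show that a proof for that case, valid for all widths, cannot be stable under perturbations of the labels.

## 2 Related work

**Within-class collapse.** Massion, Makhlouf and Massart [7] prove collapse for arbitrary class encodings in the one-layer model. Deeper results cover linear layers [6], two layers under an assumption on the optimum [5], and two classes [4]. Jacot et al. [8] obtain last-layer collapse from the balancedness of a linear head. Later work on low-rank bias [9, 10] concerns the geometry of the class means. To our knowledge, the theorems of [1] are the strongest available for DNC1 in the general non-linear DUFM. We take from [4, 1] the reduction to one sample per class, and from [1] the comparison of gradients at two minimizers. The balancedness identity we use is standard [11, 7].

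**Geometry of ReLU networks.** Identifiability of a ReLU network from its input-output map is studied in [12, 13, 14]. Here the inputs are free variables, so we must identify a network from its *image*. Our treatment of narrow layers is related to the convexity argument of Hanin and Sellke [15]. It is well known that the odd part of a shallow bias-free ReLU network is linear [16], and that minimizers can lie on ReLU kinks [17]. We keep them there by an exact-penalty argument, in the spirit of active-set stability [18].

## 3 Preliminaries

There are $K$ classes with $n$ samples each, and $N=Kn$. The labels are $Y=\bar Y\otimes\mathbf 1_n^T$, where the columns $y_c$ of $\bar Y\in\mathbb R^{K\times K}$ encode the classes. One-hot labels correspond to $\bar Y=I_K$. Let $\sigma$ be the ReLU and $L\ge2$. For $x\in\mathbb R^{d_1}$, put $h^1(x)=x$ and
$$\tilde h^l(x)=W_{l-1}h^{l-1}(x)\in\mathbb R^{d_l},\qquad h^l(x)=\sigma(\tilde h^l(x)),\qquad 2\le l\le L.$$
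The output is $f_W(x)=W_Lh^L(x)$. These maps act on matrices column by column.

**Definition 1.** The $L$-DUFM is the problem
$$\min_{H_1,W_1,\dots,W_L}\ \frac1{2N}\|f_W(H_1)-Y\|_F^2+\sum_{l=1}^L\frac{\lambda_{W_l}}2\|W_l\|_F^2+\frac{\lambda_{H_1}}2\|H_1\|_F^2,\tag{1}$$
with positive regularization parameters. An *optimal solution* is a global minimizer.

We write $h^1_{ci}$ for the column of $H_1$ that belongs to sample $i$ of class $c$.

**Definition 2.** Layer $l$ exhibits *DNC1* if $h^l(h^1_{ci})=h^l(h^1_{cj})$ for all $c,i,j$. A class $c$ is *split* if $h^1_{ci}\ne h^1_{cj}$ for some $i,j$.

If no class is split, DNC1 holds in all layers, both before and after the activation.

## 4 Within-class collapse holds up to a sign

**Theorem 3.** *For all widths and labels, every optimal solution of the $L$-DUFM has the following properties.*

1. *$h^1_{ci}=\pm h^1_{cj}$ for all $c,i,j$. In particular, each class occupies at most two points in every layer.*
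2. *Layer $L$ exhibits DNC1.*
3. *At least one class is not split.*

For one-hot labels, item 2 is [1, Theorem 6]. Item 1 holds because $W_1$ determines the second moment of the features. Exchanging two samples of a class cannot change that moment, so it can only change a sign. Several mild conditions exclude the sign as well.

**Theorem 4.** *For all widths and labels, an optimal solution exhibits DNC1 in all layers in each of the following cases.*

1. *The ReLU is replaced by a $C^1$ function that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$.*
2. *$H_1$ is constrained to be entrywise non-negative, or the first layer has a bias, with or without weight decay.*
3. *The model is (1), and every class has a sample with $\tilde h^2\ge0$.*
4. *The model is (1), and no neuron of layers $3,\dots,L$ with non-zero incoming weights has a zero pre-activation on a training sample. This includes $L=2$.*

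Case 1 contains every smoothed ReLU of [1], so the bound in [1, Theorem 8] can be replaced by zero. Case 3 is the situation reported in the experiments of [1, Section 6]. The proofs are in Appendix A.1.

## 5 The sign cannot be removed

**Intuitive explanation.** Since $\sigma(z)-\sigma(-z)=z$, a function $g(x)=\sum_j\beta_j\sigma(w_j^Tx)$ has a linear odd part. Hence
$$g=0\text{ on a non-empty open set and on its negative}\quad\Longrightarrow\quad g\text{ is even}.\tag{2}$$
Such exact vanishing looks like a coincidence. However, the kink of the next ReLU can hold a pre-activation at exactly zero against small forces. A few classes can therefore lock a neuron into being even. If only even neurons are active at $x$ and at $-x$, the network cannot distinguish the two points.

**Main result.** Consider the widths
$$d_1=2,\qquad d_2=202,\qquad d_3=\dots=d_{L-1}=7,\qquad d_L=8.$$
For $L=3$ there is no layer of width 7.

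**Theorem 5.** *Fix $L\ge3$ and $\delta\in(0,1)$, and take the widths above. For every sufficiently large $K$ there are*

- *a column-stochastic matrix $\bar Y^*$ with $\|\bar Y^*-I_K\|_F<\delta$,*
- *a number $\lambda>0$, and*
- *a set $\mathcal T$ of at least $(1-\delta)K$ classes*

*with the following property. Let $\bar Y$ be sufficiently close to $\bar Y^*$, let $n$ be arbitrary, and set $\lambda_{W_l}=n\lambda_{H_1}=\lambda$. Then, at every optimal solution, each feature $x=h^1_{ci}$ with $c\in\mathcal T$ satisfies*
$$h^L(-x)=h^L(x),\qquad \tilde h^L(-x)\ne\tilde h^L(x).\tag{3}$$
*Consequently, the signs of these features can be chosen freely. For $n\ge2$, there are optimal solutions in which every class of $\mathcal T$ violates DNC1 in each of the layers $1,\dots,L-1$.*

Thus the sign in Theorem 3 is necessary, and the last layer cannot be replaced by any other. The one unsplit class cannot be replaced by a fixed positive fraction of the classes. By Theorem 4, the condition $L\ge3$ is also sharp.

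The proof works near $(1-\tau)I_K+\tau Q$ for every $\tau\in(0,1)$, where $Q$ is a doubly stochastic matrix of rank 8. Small $\tau$ gives the statement above. For $\tau$ near 1 the optimal networks fit the labels arbitrarily well, so the failure is not caused by a poor fit.

*Proof sketch.* We build a teacher network in which two neurons of layer $L$ are even, and show that its image determines its structure. Since $d_L=8$, an arbitrarily small spectral gap in the labels selects the teacher's outputs. Next, we find a polynomial in the outputs that is comparable to the sum of the absolute values of eight particular pre-activations. Moving the labels against its gradient creates an exact penalty, so these pre-activations vanish at every optimum. Then (2) gives (3). The full argument is in Appendix A.2.

## 6 Conclusion

For arbitrary labels, optimality in the DUFM forces within-class collapse up to one sign per sample, and this is best possible. The sign disappears at depth two, for smoothed ReLUs, with a first-layer bias, and with non-negative features. For the bias-free ReLU model it occurs at every larger depth, for labels arbitrarily close to one-hot. Whether it can occur for exactly one-hot labels, or when all widths are at least $K$, remains open.

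## A Proofs

For $X=[x_1,\dots,x_K]\in\mathbb R^{d_1\times K}$, define
$$\mathcal L(W,X)=\frac1{2K}\|f_W(X)-\bar Y\|_F^2+\sum_l\frac{\lambda_{W_l}}2\|W_l\|_F^2+\frac{n\lambda_{H_1}}2\|X\|_F^2.$$
The objective (1) is the average over $i$ of $\mathcal L(W,[h^1_{1i},\dots,h^1_{Ki}])$, and it is invariant under permutations within a class. Hence $(W,H_1)$ is optimal if and only if $(W,X)$ minimizes $\mathcal L$ for every selection $X$ of one sample per class. The same holds for the variants in Theorem 4.

### A.1 Within-class collapse holds up to a sign

**Proof of Theorem 3.** For a symmetric matrix $M$, replacing $(W_1,X)$ by $(W_1e^{-tM},e^{tM}X)$ preserves the output. Differentiating the penalty at $t=0$ gives
$$\lambda_{W_1}W_1^TW_1=n\lambda_{H_1}XX^T.\tag{4}$$
Apply (4) to two selections that differ only in class $c$, where they use $x$ and $x'$. Then $xx^T=x'x'^T$, so $x'=\pm x$. This proves item 1 for any activation.

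Suppose that $x'=-x\ne0$. Put $h=h^L(x)$, $h'=h^L(-x)$, $r=W_Lh-y_c$ and $r'=W_Lh'-y_c$. The two selections have equal loss, so $\|r\|=\|r'\|$. Optimality of the scale of $x$ gives
$$K^{-1}r^TW_Lh+n\lambda_{H_1}\|x\|^2=0,\tag{5}$$
so $r,h\ne0$. Stationarity in $W_L$ at both selections gives $rh^T=r'h'^T$. Therefore $h'=\pm h$. Both vectors are non-negative, so $h'=h$, which proves item 2.

If every class is split, then $W_1$ has a non-zero row $w$ by (4). Select from each class a sample with $w^Tx_c\le0$. Setting this row to zero preserves the output and lowers $\mathcal L$, a contradiction. ∎

**Proof of Theorem 4.** *Case 2.* Under the constraint $H_1\ge0$, the argument for (4) still applies to diagonal $M$. Thus $x$ and $x'$ have the same squared entries, and they are equal. With a bias $b$ penalized by $\frac{\lambda_b}2\|b\|^2$, use the symmetry $(X,b)\mapsto(X+tv\mathbf 1^T,b-tW_1v)$. It gives $n\lambda_{H_1}X\mathbf 1=\lambda_bW_1^Tb$ for every selection, so again $x=x'$.

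In the other cases, suppose that a class contains both $x\ne0$ and $-x$.

*Case 3.* If $W_1x\ge0$, then $h^L(-x)=0$. This contradicts (5) applied to $-x$.

*Cases 1 and 4.* The fit of each sample is differentiable as a function of $W_2h^2$. In case 4 this uses that, at an optimum, a neuron with zero incoming weights also has zero outgoing weights. Let $g,g'$ be the gradients for $x$ and $-x$, and put $u=h^2(x)$, $u'=h^2(-x)$. Stationarity in $W_2$ at the two selections gives $gu^T=g'u'^T$. The supports of $u$ and $u'$ are disjoint, so $g=0$ or $u=0$.

In case 1, either alternative makes the gradient of the fit with respect to $x$ vanish. Indeed, $u=0$ means $W_1x\le0$, where the activation has derivative zero. In case 4, the derivative of the fit along the ray of $x$ is $g^TW_2u=0$. In both cases the penalty forces $x=0$, a contradiction. ∎

### A.2 The sign cannot be removed

We first define the teacher and the labels, then prove Theorem 5, and finally prove the auxiliary lemmas.

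**The teacher.** Let $\rho=(1,-1,\dots,1,-1)^T\in\mathbb R^8$ and $E=\rho^\perp$. Define the following open subsets of $E$:

- $U_0$ consists of the vectors with all coordinates positive.
- $U_i$, for $1\le i\le8$, consists of those with coordinate $i$ negative and all others positive.
- $\mathcal V$ consists of those with at least seven positive coordinates.

Any seven coordinates determine a vector of $E$. Hence
$$a\in\mathcal V,\quad a'\in E,\quad\sigma(a')=\sigma(a)\quad\Longrightarrow\quad a'=a.\tag{6}$$

For pairwise non-parallel $w_1,\dots,w_k\in\mathbb R^2$, the lines $w_j^\perp$ cut the plane into $2k$ closed *sectors*. Two sectors are *adjacent* if they share a boundary ray. Consider a map
$$\gamma(x)=\sum_{j=1}^kb_j\sigma(w_j^Tx),\qquad b_j\in E,$$
with coordinates $\gamma_1,\dots,\gamma_8$. Put $\Gamma=\gamma(\mathbb R^2)$ and $P_S=\operatorname{span}\gamma(S)$. Let $\mathcal C$ and $\mathcal C_i$ be the interiors in $E$ of the convex cones generated by $\Gamma$ and by $\Gamma\cap U_i$, respectively.

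**Definition 6.** The map $\gamma$ is a *teacher* if it satisfies the following conditions.

- **(T1)** $\mathbf 1^T\gamma(x)>0$ for $x\ne0$. Each $P_S$ is two-dimensional, and $P_S\cap P_{S'}=\{0\}$ for distinct non-adjacent sectors.
- **(T2)** There are four pairwise non-adjacent *lock sectors* $\pm S_1,\pm S_2$, with $\gamma_i=0$ on $\pm S_i$.
- **(T3)** $\Gamma$ meets each of $\mathcal C_1,\dots,\mathcal C_8$, and $\gamma(S)$ meets $\mathcal C_0$ for every non-lock sector $S$.
- **(T4)** There are four further *twin sectors* $\pm T_1,\pm T_2$. Non-zero points of non-twin sectors are mapped into $\mathcal V$. Non-zero points of lock and twin sectors are mapped into $\mathcal C$.
- **(T5)** Let $\Omega$ be the set of non-zero points $a$ in the images of the twin sectors with $a_1\ge1.4a_2$. Then $\Omega$ is non-empty, and its points are negative in coordinates $3,\dots,8$.

Lemma 8 provides a teacher with $k=202$, which we fix. The planes of adjacent sectors are distinct, since otherwise the planes of two sectors at distance two would intersect non-trivially. They therefore meet exactly in the line spanned by the image of the common ray.

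**The labels.** We assign a point $a_c\in\Gamma$ to each class, scaled so that $\mathbf 1^T\sigma(a_c)=1$. There are 38 *anchor* classes:

- For $i=1,2$, a set $B_i$ of seven *facet anchors*, with linearly independent points in $U_i$.
- For each lock sector $S$, a pair of *lock anchors*, with independent points in the relative interior of $\gamma(S)$.
- For each lock sector $S$, a set $B_S$ of four *side anchors*. It consists of one independent pair in $\mathcal C_0$ and in the relative interior of $\gamma(S')$, for each of the two neighbors $S'$ of $S$.

Another $\lfloor\delta K/2\rfloor$ *grid* classes receive the images of equally spaced directions of $\mathbb R^2$. The remaining classes form $\mathcal T$ and receive arbitrary points of $\Omega$. For large $K$, we have $|\mathcal T|\ge(1-\delta)K$.

Let $A=[\sigma(a_1),\dots,\sigma(a_K)]\in\mathbb R^{8\times K}$. By (T3), $\sigma(\Gamma)$ contains a basis of $E$ and a point outside $E$, so it spans $\mathbb R^8$. The grid classes then ensure that the least eigenvalue of $AA^T/K$ stays bounded away from zero as $K\to\infty$. The projection $\Pi=A^T(AA^T)^{-1}A$ therefore has entries $O(1/K)$. Our scaling gives $\Pi\mathbf 1=\mathbf 1$. For a small $\kappa\in(0,1)$ independent of $K$, the matrix
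$$Q=\kappa\Pi+\frac{1-\kappa}K\mathbf 1\mathbf 1^T$$
has positive entries and is doubly stochastic. For $\tau\in(0,1)$, put
$$Y^\tau=(1-\tau)I_K+\tau Q,\qquad F^0=Y^\tau\Pi,\qquad R=A(F^0)^+,$$
where $+$ denotes the pseudoinverse. The least non-zero eigenvalue of $F^0$ is $s=1-\tau+\tau\kappa\ge\kappa$. Thus $RF^0=A$ and $\|R\|_{\rm op}\le\sqrt K/\kappa$.

Write $\theta=(W,X)$ and $F(\theta)=f_W(X)$, and let $\|\theta\|$ be the Euclidean norm of all entries. The teacher yields a point $\theta^0$ with $F(\theta^0)=F^0$ as follows. By (T1), some isomorphism $G:E\to\mathbb R^7$ maps $\Gamma$ into the non-negative orthant. Passing $G\gamma$ through the layers of width 7, we obtain $\tilde h^L=\gamma$. Choose the features so that $\gamma(x_c)=a_c/\sqrt K$, and take $W_L=\sqrt K\,Y^\tau A^T(AA^T)^{-1}$. Then $\|\theta^0\|^2\le b$ for a constant $b$ independent of $K$ and $\tau$. Define the compact set
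$$\mathcal Z=\{\theta:F(\theta)=F^0,\ \|\theta\|^2\le b+1\}.$$

**Definition 7.** A point $\theta$ is *regular* if the following conditions hold after a permutation of the neurons of layer $L$.

- **(R1)** The rows of $W_1$ are pairwise non-parallel. There is a bijection $S\mapsto\hat S$ from the teacher's sectors to those of $W_1$ that preserves adjacency and antipodes. For each pair of lock or side anchors chosen in $\gamma(S)$, the two features are independent and interior to $\hat S$.
- **(R2)** The pre-activations of layers $3,\dots,L-1$ are positive at the features of the lock and side anchors, and at $\pm x_c$ for $c\in\mathcal T$.
- **(R3)** For each anchor $c$, the vectors $\tilde h^L(x_c)$ and $a_c$ have the same sign in every coordinate where $a_c$ is non-zero. For $c\in\mathcal T$, the vectors $\tilde h^L(\pm x_c)$ are distinct and negative in coordinates $3,\dots,8$.
- **(R4)** For $i=1,2$, the vectors $h^{L-1}(x_c)$ of the four lock anchors of $\pm S_i$ are independent. Moreover, $v_i=RW_Le_i$ satisfies $e_i^Tv_i>0$ and $\rho_i\rho^Tv_i>0$.

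These are open conditions. Lemma 10 shows that all points of $\mathcal Z$ are regular when $K$ is large. From this, Lemma 11 constructs a polynomial $\Psi$ with $\Psi(F^0)=0$ such that, for $\theta$ near any given point of $\mathcal Z$:

- **(P1)** $\Psi(F(\theta))\ge0$.
- **(P2)** Some $\theta'$ satisfies $\Psi(F(\theta'))=0$ and $\|\theta'-\theta\|=O(\Psi(F(\theta)))$.
- **(P3)** If $\Psi(F(\theta))=0$, then (3) holds for $x=x_c$ and all $c\in\mathcal T$.

**Proof of Theorem 5.** Fix a large $K$, and then fix $\tau\in(0,1)$. Implicit constants may now depend on both.

**Step 1: The fit has a non-degenerate minimum.** Every output $F$ has rank at most 8. Since $Y^\tau=F^0+(1-\tau)(I-\Pi)$,
$$\phi(F):=\tfrac12\|F-Y^\tau\|_F^2-\tfrac12\|F^0-Y^\tau\|_F^2=\tfrac12\|F-F^0\|_F^2-(1-\tau)\operatorname{tr}((I-\Pi)F).$$
By the Eckart–Young theorem, $F^0$ is a best rank-8 approximation of $F^0+s(I-\Pi)$. Hence $\frac12\|F-F^0\|_F^2\ge s\operatorname{tr}((I-\Pi)F)$, which gives
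$$\phi(F)\ge\mu\|F-F^0\|_F^2,\qquad\mu=\frac{\tau\kappa}{2s}>0.\tag{7}$$
Write $F$ in blocks with respect to the range and kernel of $\Pi$. Near $F^0$, the rank condition means $F_{22}=F_{21}F_{11}^{-1}F_{12}$. So on outputs near $F^0$, the function $\phi$ agrees with a smooth function whose gradient vanishes at $F^0$. For outputs $F,F'$ within a small distance $O(r)$ of $F^0$, it follows that
$$|\phi(F')-\phi(F)|=O(r\|F'-F\|_F).\tag{8}$$

**Step 2: Minimizers approach $\mathcal Z$.** Multiply $\Psi$ by a positive constant so that $D=\nabla\Psi(F^0)$ satisfies $\|D\|_F^2\le\mu$. For small $\eta>0$, consider
$$\bar Y=Y^\tau-\eta D+\Delta,\qquad\|\Delta\|_F<\eta^2,\qquad\lambda=\eta^2/K.\tag{9}$$
Up to an additive constant, $K\mathcal L$ equals
$$\mathcal J(\theta)=\phi(F(\theta))+\langle\eta D-\Delta,F(\theta)-F^0\rangle+\frac{\eta^2}2\|\theta\|^2.$$
We claim that, for all sufficiently small $\eta$ and all such $\Delta$, every minimizer satisfies (3) on $\mathcal T$. Suppose not, and take a sequence of counterexamples $\theta$ with $\eta\to0$. Put $F=F(\theta)$ and $r=\|F-F^0\|_F$.

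Eventually $\|\eta D-\Delta\|_F\le\sqrt{2\mu}\,\eta$. Comparing with $\theta^0$ and using (7), we get
$$\mu r^2-\sqrt{2\mu}\,\eta r+\frac{\eta^2}2\|\theta\|^2\le\frac{\eta^2}2b.$$
The first two terms sum to at least $-\eta^2/2$. Thus $\|\theta\|^2\le b+1$ and $r=O(\eta)$. Along a subsequence, $\theta\to\theta^*\in\mathcal Z$.

**Step 3: The penalty is exact.** By (P1) and Taylor's formula, $\langle D,F-F^0\rangle\ge-O(r^2)$. Comparison with $\theta^*$ now gives
$$(\mu-O(\eta))r^2-\eta^2r\le\frac{\eta^2}2\left(\|\theta^*\|^2-\|\theta\|^2\right)=o(\eta^2),$$
so $r=o(\eta)$.

Let $\psi=\Psi(F)=O(r)$, take $\theta'$ from (P2), and put $F'=F(\theta')$. The output is locally Lipschitz in $\theta$, so $\|F'-F\|_F=O(\psi)$. Consequently,
$$\langle D,F'-F\rangle=\Psi(F')-\Psi(F)+O(r\psi)=-\psi+O(r\psi).$$
Together with (8), this yields
$$\mathcal J(\theta')-\mathcal J(\theta)\le-\eta\psi+O(r\psi)+O(\eta^2\psi)=-(1-o(1))\eta\psi.$$
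Optimality forces $\psi=0$. Then (P3) contradicts the choice of the sequence, which proves the claim.

**Step 4: Stochastic labels.** For $\alpha>0$ and orthogonal $O$, replace $(\bar Y,\lambda)$ by $(\alpha O\bar Y,\alpha^{2L/(L+1)}\lambda)$. This multiplies minimizers by $\alpha^{1/(L+1)}$ and rotates $W_L$, so it preserves (3).

The matrix $Y^\tau$ is invertible, entrywise positive and column-stochastic. Hence $v=(Y^\tau-\eta D)^{-T}\mathbf 1$ tends to $\mathbf 1$ as $\eta\to0$. Choose $O\to I$ and $\alpha\to1$ with $Ov=\alpha\mathbf 1$, and set
$$\bar Y^*=\alpha O(Y^\tau-\eta D).$$
Its columns sum to one, and its entries are positive for small $\eta$. The transformed ball (9) is a neighborhood of $\bar Y^*$. Taking first $\tau$ and then $\eta$ small gives $\|\bar Y^*-I_K\|_F<\delta$.

Every selection from an optimal solution of (1) minimizes $\mathcal L$, so (3) holds for all samples of $\mathcal T$. By the equality in (3), flipping the sign of such a sample preserves the objective. By the inequality in (3), it changes $h^l$ for every $l\le L-1$. ∎

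It remains to prove the auxiliary lemmas.

**Lemma 8.** *A teacher with $k=202$ exists.*

*Proof.* **Step 1: An even model.** Put $\ell_1=\mathbf 1-e_1+e_3$ and $\ell_2=\mathbf 1-e_2+e_4$. Choose 96 *tips* in $E$:

- a basis of $E$ in $U_0$ whose cone contains $\mathbf 1$ in its interior;
- for each $1\le i\le8$, a basis of $E$ in $U_i$, together with the sum of that basis;
- the point $p=(10,7,-2,-1,-2,-1,-2,-1)^T$;
- the 24 points $\mathbf 1+\beta(e_i-e_j)$, with $i\ne j$ of equal parity.

The vectors $e_i-e_j$ in the last item positively span $E\cap\mathbf 1^\perp$, and all listed points have positive coordinate sum. We can therefore fix $\beta>1$ so large that the cone of the last 24 tips contains the other tips and $\mathbf 1,\ell_1,\ell_2$ in its interior.

Form a list $q_0,\dots,q_{197}$ by concatenating the blocks $(\mathbf 1,\ell_1,\ell_1)$, $(\mathbf 1,\ell_2,\ell_2)$, and $(\mathbf 1,q)$ for every tip $q$. Let $u_j$ be the unit vector at angle $\pi j/198$. Define $\gamma^0(\pm u_j)=q_j$, and extend linearly between consecutive rays. The lock sectors are those with both boundary values equal to $\ell_i$. The twin sectors are those with a boundary value $p$.

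Let $w_j$ be a unit normal to $u_j$. Since $\gamma^0$ is even, subtracting a multiple of $|w_j^Tx|$ removes its kinks on both rays $\pm u_j$. After doing this for all $j$, the remainder is linear and even, hence zero. So $\gamma^0$ is a combination of the functions $|w_j^Tx|$.

Choose four indices with $q_j=\mathbf 1$, and add the four neurons $-w_j$. The identities $|z|=2\sigma(z)-z$ and $z=\sigma(z)-\sigma(-z)$ express $\gamma^0$ through these 202 neurons, with coefficients in $E$.

**Step 2: Perturbation.** Rotate the four added vectors by a small angle. All directions are now pairwise non-parallel. The new thin sectors are mapped near the ray of $\mathbf 1$, and the lock sectors are unchanged. Whenever we modify coefficients below, we adjust coordinate 7 to stay in $E$.

On $S_i$, one neuron from each of the four nearly opposite pairs is active, and these neurons are inactive on $-S_i$. The same holds with $S_i$ and $-S_i$ exchanged. We can thus restore $\gamma_i=0$ on both sectors by changing coordinate $i$ of the coefficients. The change tends to zero with the angle. This gives (T2).

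Let $I,I'$ be the sets of active neurons on two distinct non-adjacent sectors. Then $|I\triangle I'|\ge2$. Also $|I|,|I'|\ge3$, because each nearly opposite pair is entirely inactive on only one thin sector, and these four thin sectors differ. Consider the map
$$z\in\mathbb R^{202}\longmapsto\Big(\sum_{j\in I}z_jw_j,\ \sum_{j\in I'}z_jw_j\Big)\in\mathbb R^4.$$
It is onto. If $|I\cap I'|\ge2$, the common neurons span the diagonal, and those of $I\triangle I'$ span the quotient by it. Otherwise both $I\setminus I'$ and $I'\setminus I$ have at least two elements.

Hence the $4\times4$ determinant formed by the gradients of $\gamma_3,\dots,\gamma_6$ on the two sectors is a non-zero polynomial in the coefficients. An arbitrarily small perturbation of these coordinates makes all such determinants non-zero. This gives the statements about planes in (T1) and preserves (T2).

**Step 3: The remaining conditions.** The resulting $\gamma$ is as close to $\gamma^0$ as we wish on the unit circle. This preserves $\mathbf 1^T\gamma>0$.

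Condition (T3) follows from the choice of bases, since every non-lock sector has a point mapped near $\mathbf 1$. Condition (T4) holds for $\gamma^0$, because the segment from $\mathbf 1$ to a point of $\mathcal V$ stays in $\mathcal V$, and by the choice of $\beta$. It persists by compactness.

On a twin sector, $\gamma^0$ is a positive multiple of
$$(1+9t,\ 1+6t,\ 1-3t,\ 1-2t,\ \dots,\ 1-3t,\ 1-2t),\qquad0\le t\le1.$$
The inequality $a_1\ge1.4a_2$ means $t\ge2/3$, and it is strict at $t=1$. For $t\ge2/3$ the last six entries are at most $-1/3$. Thus (T5) also persists. ∎

**Lemma 9 (rigidity of the image).** *Take any weights $W_1,\dots,W_{L-1}$ of the given widths and any $V\in\mathbb R^{8\times8}$ such that $\sigma(\Gamma)\subset Vh^L(\mathbb R^2)$. Put $\hat\gamma=V\tilde h^L$. Then:*

1. *After a permutation of the neurons of layer $L$, the matrix $V$ is diagonal with positive diagonal entries.*
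2. *$W_1$ has $2k$ sectors. There is a bijection $S\mapsto\hat S$, preserving adjacency and antipodes, such that $\hat\gamma$ maps $\hat S$ linearly and bijectively onto $\gamma(S)$.*
3. *The pre-activations of layers $3,\dots,L-1$ are non-negative everywhere, and positive wherever $\hat\gamma\in\mathcal C$.*
4. *$\hat\gamma_1$ and $\hat\gamma_2$ are even.*

*Proof.* **Step 1: The last hidden layer.** Since $\sigma(\Gamma)$ spans $\mathbb R^8$, the matrix $V$ is invertible. Each row $g$ of $V^{-1}$ is non-negative on $\sigma(\Gamma)$.

On $U_i$, the map $\sigma$ is linear. Its range spans $E$ for $i=0$, and $e_i^\perp$ for $i\ge1$. If $g^T\sigma(a)=0$ for some $a\in\mathcal C_i$, then $g$ vanishes on that span, because $a$ is an interior point. For $i\ge1$, this makes $g$ a positive multiple of $e_i$. For $i=0$, it would make $g$ a multiple of $\rho$. That is impossible, since $\rho^T\sigma(a)=\rho_i|a_i|$ on $U_i$ takes both signs on $\Gamma$.

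So all neurons of layer $L$ are active at any preimage of a point of $\Gamma\cap\mathcal C_0$. The image of $\hat\gamma$ therefore contains a relatively open subset of every non-lock plane $P_S$. These planes span $E$, because each boundary ray of a lock sector also belongs to a non-lock sector.

We claim that $\hat\gamma$ takes values in $E$. For $L\ge4$, this follows from $d_{L-1}=7$.

For $L=3$, the map $\hat\gamma$ is linear on each of at most $2k$ sectors. Each of the $2k-4$ non-lock planes is spanned by the image of some sector, and we mark one such sector per plane. By (T1), adjacent marked sectors correspond to adjacent sectors of the teacher. The non-lock sectors of the teacher form four separate paths, so the marked sectors leave at least four gaps around the circle. At most four sectors are unmarked, so each of them has two marked neighbors. Its boundary rays, and hence the whole sector, are mapped into $E$. This proves the claim.

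For $i\ge1$, take $a\in\Gamma\cap\mathcal C_i$. Since $\sigma(a)\notin E$, some neuron of layer $L$ is inactive at a preimage of $\sigma(a)$. The corresponding row of $V^{-1}$ is a positive multiple of $e_i$. This proves item 1.

By permuting and rescaling neurons, we may now assume $V=I$. By (6), every $a\in\Gamma\cap\mathcal V$ equals $\tilde h^L(\xi_a)$ for some input $\xi_a$.

**Step 2: The layers of width 7.** Put $\Gamma^\circ=\Gamma\cap\mathcal V\cap\mathcal C$. By (T3) and (T4), it contains a relatively open subset of every $\gamma(S)$.

The cone generated by $\Gamma$ is pointed and polyhedral. By (T4), its extreme rays lie in $\Gamma\cap\mathcal V$. Each of them can be approached within a sector image from a point of $\mathcal C$, so it lies in the closure of $\Gamma^\circ$. Consequently, a non-zero functional on $E$ that is non-negative on $\Gamma^\circ$ is non-negative on $\Gamma$ and positive on $\mathcal C$.

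Suppose $L\ge4$. We show by downward induction on $3\le l\le L-1$ that $W_{L-1}\cdots W_l:\mathbb R^7\to E$ has an inverse $G_l$, and that $h^l(\xi_a)=G_la$ for $a\in\Gamma^\circ$. For $l=L-1$, this follows from Step 1.

Given the statement for $l$, the rows of $G_l$ are non-negative on $\Gamma^\circ$, hence positive on $\mathcal C$. Thus $G_la=W_{l-1}h^{l-1}(\xi_a)$ for $a\in\Gamma^\circ$. If $l\ge4$, the square matrix $W_{l-1}$ is onto, hence invertible, and the induction continues.

For every $L\ge3$, we conclude that the image of the linearized map
$$\Lambda(x)=W_{L-1}\cdots W_2\,\sigma(W_1x)$$
contains $\Gamma^\circ$.

**Step 3: The first layer.** The $2k$ planes $P_S$ are distinct, and $\Lambda$ is linear on each of at most $2k$ sectors. So there are exactly $2k$ sectors, and each $P_S$ is spanned by $\Lambda(\hat S)$ for a unique sector $\hat S$. In particular, $\Lambda$ is injective on each sector.

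The planes of adjacent sectors of $W_1$ intersect non-trivially, so by (T1) they belong to adjacent sectors of the teacher. The bijection is therefore an isomorphism of $2k$-cycles, and it preserves antipodes.

The two boundary rays of $\hat S$ are mapped into the lines spanned by the two boundary rays of $\gamma(S)$. The other planes meet $P_S$ in at most a line each, so $\Lambda(\hat S)$ contains a relative interior point of $\gamma(S)$. Both rays therefore have the correct orientation, and $\Lambda(\hat S)=\gamma(S)$.

It follows that $G_l\Lambda(x)\ge0$ for every $x$. Forward induction gives $\tilde h^l=G_l\Lambda$ for $3\le l\le L-1$, and $\hat\gamma=\Lambda$. This proves items 2 and 3. Item 4 follows from (T2) and (2). ∎

**Lemma 10.** *There is a $K_0$ such that, for all $K\ge K_0$ and $\tau\in(0,1)$, every point of $\mathcal Z$ is regular.*

*Proof.* Suppose that there are irregular points along a sequence $K\to\infty$. Put $V=RW_L/\sqrt K$ and $\xi_c=\sqrt Kx_c$. Then
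$$Vh^L(\xi_c)=\sigma(a_c),\qquad\frac1K\sum_c\|\xi_c\|^2\le b+1.$$
The matrices $W_1,\dots,W_{L-1},V$ have fixed sizes and are bounded, so we may assume that they converge.

Every non-degenerate closed arc of directions contains the grid directions of a positive fraction of the classes. One of these classes has $\xi_c$ bounded independently of $K$. Hence the image of the limit map $Vh^L$ contains $\sigma(\gamma(x))$ for some $x$ in each such arc. This image is a finite union of polyhedral cones, so it is closed and contains $\sigma(\Gamma)$. Thus Lemma 9 applies to the limit, and we fix the permutation it provides.

The limit map $Vh^L=\sigma\circ\hat\gamma$ has no zero on the unit circle. By uniform convergence and homogeneity, all $\xi_c$ are uniformly bounded. Pass to a subsequence along which the anchor features converge. By (6), their limits satisfy $\hat\gamma(\xi_c)=a_c$.

A relative interior point of $\gamma(S)$ lies in no other sector image. Together with Lemma 9, this gives (R1) and the anchor parts of (R2) and (R3) in the limit. Condition (R4) follows from $P_{S_i}\cap P_{-S_i}=\{0\}$ and item 1 of Lemma 9.

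Finally, let $(\xi,a)$ be any limit point of pairs $(\xi_c,a_c)$ with $c\in\mathcal T$. Then $a\in\Omega$ and $\sigma(\hat\gamma(\xi))=\sigma(a)$. So $\hat\gamma(\xi)$ is a non-zero point of $\Gamma\setminus\mathcal V$ whose first two coordinates agree with those of $a$. Here these two coordinates of $a$ are positive, by (T1), (T5) and $a\in E$. By (T4), $\hat\gamma(\xi)\in\Omega$.

Items 2 and 4 of Lemma 9 then give $\hat\gamma(-\xi)\in\Omega$. Both points lie in $\mathcal C$ and are negative in coordinates $3,\dots,8$. They are distinct by (T1). This gives the remaining parts of (R2) and (R3) at every such limit point.

All conditions are open and invariant under positive rescaling of $X$ and $W_L$. They therefore hold for large $K$ along the subsequence, a contradiction. ∎

**Lemma 11.** *For $K\ge K_0$, there is a polynomial $\Psi$ with $\Psi(F^0)=0$ that satisfies (P1)–(P3) near every point of $\mathcal Z$.*

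*Proof.* For $F\in\mathbb R^{K\times K}$, let $Z=RF$. Write $z_c$ for its columns and $Z_B$ for the columns indexed by $B$, and likewise for $A$.

The columns of $A_{B_i}$ form a basis of $e_i^\perp$. For a lock sector $S$, the four columns of $A_{B_S}$ are independent by (T1). Complete them to a basis of $E$ by three fixed columns $\Xi_S$. For a lock anchor $c$ of $S=\pm S_i$, define
$$\psi_c^+(F)=\frac{\det[Z_{B_i},z_c]}{\det[A_{B_i},e_i]},\qquad\psi_c^-(F)=\frac{\det[Z_{B_S},\Xi_S,z_c]}{\det[A_{B_S},\Xi_S,e_i]}.$$
The denominators are non-zero. Let $\Psi=\sum_c(\psi_c^++\psi_c^-)$, summed over the eight lock anchors. Since $\sigma(a_c)=a_c\in E\cap e_i^\perp$, we have $\Psi(F^0)=0$.

Let $\theta$ be near $\theta^*\in\mathcal Z$, so that it is regular with the same permutation as $\theta^*$. Put $F=F(\theta)$, $V=RW_L$ and $t_c=\tilde h^L(x_c)_i$. Let $\Lambda$ be the linearized map, as in Lemma 9.

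By (R3), the columns of $Z_{B_i}$ and the vector $z_c-\sigma(t_c)v_i$ lie in $V(e_i^\perp)$, which has dimension at most 7. Hence
$$\psi_c^+(F)=\sigma(t_c)\,\frac{\det[Z_{B_i},v_i]}{\det[A_{B_i},e_i]}.$$

By (R2) and (R3), a side anchor $c'$ has $z_{c'}=V\Lambda(x_{c'})$, while $z_c=V\Lambda(x_c)+\sigma(-t_c)v_i$. The sector $\hat S$ is generated by two rays, each of which belongs to a neighboring sector. By (R1), $V\Lambda(x_c)$ therefore lies in the column span of $Z_{B_S}$. Hence
$$\psi_c^-(F)=\sigma(-t_c)\,\frac{\det[Z_{B_S},\Xi_S,v_i]}{\det[A_{B_S},\Xi_S,e_i]}.$$

At $\theta^*$ we have $Z=A$, and the two ratios equal $e_i^Tv_i$ and $\rho_i\rho^Tv_i$. Both are positive by (R4). So there are constants $c_1,c_2>0$ such that, near $\theta^*$,
$$c_1\sum_c|t_c|\le\Psi(F(\theta))\le c_2\sum_c|t_c|.\tag{10}$$
This proves (P1) and shows that all $t_c$ vanish at $\theta^*$.

By the independence in (R4), a change of size $O(\sum_c|t_c|)$ in the first two rows of $W_{L-1}$ sets all eight $t_c$ to zero. For $\theta$ close enough to $\theta^*$, (10) also applies to the modified point. This proves (P2).

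If $\Psi(F(\theta))=0$, then $\Lambda_i$ vanishes at two independent points of $\hat S_i$ and at two independent points of $-\hat S_i$. It vanishes on both sectors, so it is even by (2), for $i=1,2$. For $c\in\mathcal T$, (R2) gives $\tilde h^L(\pm x_c)=\Lambda(\pm x_c)$. These two vectors agree in coordinates 1 and 2. By (R3), they are distinct and negative in all other coordinates. This is (3), which proves (P3). ∎
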